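# Collective evolution of weights beyond the mean-field time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** At infinite width, gradient descent in a shallow network is described by a transport equation with infinitely many global minimizers, each of them stationary. We prove that a network of large finite width $N$ keeps moving after it reaches them. At times of order $N^4$ its weights travel along the set of minimizers according to a second, nonlocal transport equation, which we find explicitly. This equation forgets the initial condition and selects a single minimizer. We establish the result, uniformly over all times, for networks equivalent to free-knot linear splines, with a smooth strictly convex ground truth, random initial knots and all weights trained. We assume that the infinite-width loss is $O(t^{-3/2})$, and verify this when the initial loss is below a threshold independent of $N$. As consequences, we find the exact lifetime of the mean-field description and show that plain gradient descent attains the best possible approximation error, including the constant.

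## 1 Introduction

When a shallow neural network is wide, the distribution of its weights under gradient descent obeys a nonlinear transport equation (Mei et al., 2018; Chizat and Bach, 2018; Rotskoff and Vanden-Eijnden, 2018; Yarotsky, 2018; Sirignano and Spiliopoulos, 2020). The loss of this mean-field model is very degenerate, since it sees only the product of the density of neurons and their mean output weight. Yarotsky (2018) asks which global minimizer is actually reached. His answer, obtained in a linear approximation, depends on the initial condition. He also finds that for linear splines and a quadratic ground truth, stationary distributions with finitely many knots must have equidistant knots. A real network always has finitely many knots. Together, the two observations suggest a further macroscopic motion that takes place after the transport equation has stopped.

Known results do not reach this regime. Chizat et al. (2026) prove local polynomial convergence of the mean-field flow for even ReLU networks with positive output weights, at infinite width. Glasgow and Bruna (2026) bound, for all times, the squared distance between the outputs of the finite and infinite networks, at best by $O(1/N)$. They ask whether other observables can be controlled for all times too. Gentile and Welper (2022) obtain approximation rates for trained one-dimensional networks in the kernel regime. There the knots hardly move, and the rates are far from optimal. The optimal error and knot density are classical (Barrow and Smith, 1978), but that theory does not concern training. Slow drift along a manifold of minimizers is known for noisy gradient descent (Li et al., 2022), whereas our dynamics has no noise or regularization.

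In this paper we identify the further motion and derive it from the finite network. Its cause is the error of size $N^{-2}$ that remains between neighboring knots. This error vanishes in the mean-field limit, but over times of order $N^4$ it moves the weights by a distance of order one. Theorem 1 in section 2.2 gives the limit of the weight distribution for all $t\ge0$, and the leading term of the loss for all $t\ge N^3$.

The closest precedents concern particles with short-range interactions: the quantization flow of Caglioti et al. (2015), and the hypersingular flows that McSwiggen and Serfaty (2026) treat by the method of Sandier and Serfaty (2004). Here the interaction is smooth and long-ranged. The energy driving the slow motion is only an $N^{-4}$ correction to the mean-field loss, far below the sampling error $N^{-1}$ of the initial weights.

Sections 2.3 and 2.4 study this energy and its gradient flow. Section 2.5 derives the slow equation for networks whose loss is already minimal for their knot density. As in the Sandier–Serfaty method, we pass to the limit in the energy identity. We then remove the energy defect by Gronwall's inequality, as in weak–strong uniqueness proofs (Brenier et al., 2011), using an analogue of the effective viscous flux (Lions, 1998). Sections 2.6 and 2.7 show, by means of an entropy of the knot spacings, that random knots reach such a state in time $O(N^{13/5})$. Section 3 gives the consequences. Longer computations are in the appendix.

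## 2 General theory

### 2.1 A shallow network with free knots

Let $\mathbb T=\mathbb R/\pi\mathbb Z$, and identify $x\in\mathbb T$ with the input $\mathbf x=\pm(\cos x,\sin x)$. The network, its loss and its training dynamics are

$$\widehat f(x)=\frac1{2N}\sum_{n=1}^N a_n|\mathbf b_n\cdot\mathbf x|,\qquad L=\frac12\int_{\mathbb T}(\widehat f-f)^2dx,\qquad \frac{d\mathbf W}{dt}=-N\nabla_{\mathbf W}L,\tag{1}$$

where $\mathbf W$ collects all $a_n\in\mathbb R$ and $\mathbf b_n\in\mathbb R^2$. Throughout, $f\in C^\infty(\mathbb T)$ and

$$g:=f''+f>0.$$

The model can be read in two ways. Since $|y|=y_++(-y)_+$, it is a ReLU network on the plane, with neurons in antipodal pairs, that learns a norm from rotation-invariant inputs. Alternatively, divide by $\cos x$ and put $\xi=\tan x$. The network becomes the free-knot linear spline $\frac1{2N}\sum a_n|b_{n1}+b_{n2}\xi|$, and the input measure becomes $(1+\xi^2)^{-2}d\xi$. The condition $g>0$ then says that the ground truth has positive second derivative.

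Write $\mathbf b_n=r_n(-\sin h_n,\cos h_n)$ and $c_n=a_nr_n$. We call $h_n\in\mathbb T$ the knot of the neuron. Put $k(x)=\frac12|\sin x|$ and

$$\nu=\frac1N\sum_n c_n\delta_{h_n},\qquad e=\widehat f-f=k*\nu-f,\qquad u=k*e.$$

Since $k''+k=\delta_0$,

$$e''+e=\nu-g,\qquad u''+u=e.\tag{2}$$

Gradient descent reads $\dot a_n=-r_nu(h_n)$, $\dot r_n=-a_nu(h_n)$, $r_n\dot h_n=-a_nu'(h_n)$. We use balanced weights, $a_n=r_n>0$. This condition is preserved, and

$$\dot c_n=-2c_nu(h_n),\qquad \dot h_n=-u'(h_n),\qquad \dot L=-D,\quad D:=\int(2u^2+u'^2)\,d\nu.\tag{3}$$

As $L$ decreases, the mass $\nu(\mathbb T)=\int\widehat f$ and the norm $\|u\|_{C^2}$ stay bounded. So solutions are global, the $c_n$ stay positive, and distinct knots never meet.

We draw the initial knots independently from a density $\rho_{\rm in}$ and set $c_n=c_{\rm in}(h_n)$, where $\rho_{\rm in}$ and $c_{\rm in}$ are positive $C^1$ functions. Constant functions correspond to drawing $\mathbf b_n$ uniformly from a circle. Let $p^N_t$ be the empirical distribution of the pairs $(c_n,h_n)$. Its mean-field counterpart $p_t$ starts from the law of one neuron and solves

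$$\partial_tp=\partial_c(2cup)+\partial_h(u'p),\tag{4}$$

where now $\nu$ is the $h$-marginal of $c\,p$. Its loss $L_{\rm mf}$ also satisfies $\dot L_{\rm mf}=-D$.

The interaction kernel $k*k$ is $C^2$, and $c$ is bounded on finite time intervals. The standard estimate of Dobrushin (1979) for Lipschitz interactions therefore applies. Eq. (4) has a unique solution, carried by the characteristics (3). If $p_0^N\to p_0$, then $p^N_t\to p_t$ in the Wasserstein distance $W_1$, uniformly on bounded time intervals.

We assume that the mean-field dynamics succeeds, in the sense that

$$L_{\rm mf}(t)=O(t^{-3/2}),\qquad t\to\infty.\tag{5}$$

Section 3.1 proves this for all initial conditions below a loss threshold.

### 2.2 The slow transport equation

For a positive continuous probability density $\rho$ on $\mathbb T$, let $p[\rho]$ be the law of $(g(h)/\rho(h),h)$ with $h\sim\rho$. It has $\nu=g$, so every $p[\rho]$ is a global minimizer of $L_{\rm mf}$. We will show that the network moves among these minimizers according to

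$$\partial_\tau\rho+(\rho v)'=0,\qquad v-\frac12\Big(\frac{(gv)'}{g}\Big)'=\frac{g^{-3/5}}{288}\Big(\frac{g^{8/5}}{\rho^4}\Big)',\qquad \tau=\frac t{N^4}.\tag{6}$$

Put $\kappa=\frac1{1440}$, $A=\int_{\mathbb T}g^{2/5}$ and

$$E(\rho)=\kappa\int_{\mathbb T}\frac{g^2}{\rho^4},\qquad \rho_*=\frac{g^{2/5}}A,\qquad E_*=E(\rho_*)=\kappa A^5.$$

Section 2.4 shows that Eq. (6) has a unique global solution, which converges exponentially to $\rho_*$.

**Theorem 1.** *Assume (5). Then $p_t\to p[\rho_{\rm mf}]$ as $t\to\infty$, for some positive continuous density $\rho_{\rm mf}$. Let $\rho_\tau$ solve Eq. (6) with $\rho_0=\rho_{\rm mf}$. As $N\to\infty$, in probability,*

$$\sup_{0\le t\le N^3}W_1(p^N_t,p_t)\to0,$$

$$\sup_{t\ge N^3}\Big(W_1\big(p_t^N,p[\rho_{t/N^4}]\big)+\big|N^4L(t)-E(\rho_{t/N^4})\big|\Big)\to0.$$

The two descriptions overlap: the exponent 3 can be replaced by any number in $(13/5,4)$.

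### 2.3 The loss of a network with given knots

Let $\|\cdot\|$ be the norm of $L^2(\mathbb T)$, and put

$$I=\|e\|^2+\|e'\|^2,\qquad \omega=\|e\|_\infty+\|e'\|_\infty,\qquad U=\|u\|_{L^1}+\|u'\|_{L^1}\ge\|u\|_\infty.$$

Constants $C$ may change from line to line and never depend on $N$. The next estimates apply to finite and infinite networks alike (see Appendix A.1).

**Lemma 1.** *Let $\nu\ge0$ and $L\le K$. With $C$ depending only on $K$ and $\|\log g\|_{C^2}$:*

*(a) $|\nu(J)-\int_Jg|\le C\omega$ for every interval $J\subset\mathbb T$, and $\omega\le CL^{1/5}$;*

*(b) $U\le C(\sqrt D+\sqrt{LI})$ and $\|u\|_{H^1}\le C(\sqrt D+L^{7/10})$;*

*(c) $L\le C(\sqrt{DI}+L^{2/5}I)$.*

Lift the knots to $\mathbb R$ and number them in increasing order, with $h_{j+N}=h_j+\pi$. Write

$$J_j=(h_j,h_{j+1}),\qquad \ell_j=|J_j|,\qquad m_j=c_j/N,\qquad g_j=g(h_j).$$

Let $H^N$ be the piecewise linear function with $H^N(j/N)=h_j$. Let $\varepsilon^N=\frac12N^4e^2$ be the rescaled loss density.

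A *quantile map* is a nondecreasing, locally absolutely continuous $H$ with $H(s+1)=H(s)+\pi$. Denote by $\varepsilon[H]$ the image on $\mathbb T$, under $H$, of the measure $\kappa g(H)^2H_s^5\,ds$ on $[0,1]$. Denote its mass by $E[H]$. We say that $H$ is a quantile map of $\rho$ if $H_s=1/\rho(H)$. In that case $\varepsilon[H]=\kappa g^2\rho^{-4}dx$ and $E[H]=E(\rho)$.

The function $Z=g(H)^{2/5}H_s$ has mean $A$. By Jensen's inequality,

$$E[H]=\kappa\int_0^1Z^5ds\ge E_*,\tag{7}$$

with equality only for quantile maps of $\rho_*$.

**Proposition 1.** *Consider networks of widths $N\to\infty$ with arbitrary real weights and $N^4L\le C$.*

*(a) The derivatives $H^N_s$ are bounded in $L^5(0,1)$. If $H^N\to H$ uniformly, then $\liminf\int\varphi\,\varepsilon^N\ge\int\varphi\,d\varepsilon[H]$ for all continuous $\varphi\ge0$.*

*(b) Suppose also that $c_j\ge0$, that $H$ is a quantile map of a positive continuous $\rho$, and that $N^4L\to E(\rho)$. Then $W_1(p^N,p[\rho])\to0$.*

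*Proof.* On $J_j$ we have $e''+e=-g$. Testing with $\psi=(x-h_j)^2(h_{j+1}-x)^2$ gives

$$\Big|\int_{J_j}e(\psi''+\psi)\Big|=\int_{J_j}g\psi\ge\frac{\ell_j^5}{30}\inf_{J_j}g.$$

Since $\ell_j\le\pi$, Wirtinger's inequality gives $\int_{J_j}(\psi''+\psi)^2\le\int_{J_j}\psi''^2=\frac45\ell_j^5$. Hence

$$\frac12\int_{J_j}e^2\ge\kappa\,(\inf_{J_j}g)^2\ell_j^5.$$

As $H^N_s=N\ell_j$ on $(\frac jN,\frac{j+1}N)$, this proves the $L^5$ bound and $\max\ell_j\to0$. Weak lower semicontinuity of weighted $L^5$ norms completes (a). Part (b) is proved in Appendix A.2. ∎

### 2.4 Properties of the slow equation

Define

$$\langle v,w\rangle_g=\int_{\mathbb T}\Big(gvw+\frac{(gv)'(gw)'}{2g}\Big),\qquad \mathcal Rw=5w'+2\frac{g'}gw.$$

The norm $\|\cdot\|_g$ is equivalent to the $H^1$ norm. With $\varepsilon=\kappa g^2\rho^{-4}$, the second equation in (6) has the weak form

$$\langle v,w\rangle_g=-\int(\mathcal Rw)\,d\varepsilon\quad\text{for all smooth }w.\tag{8}$$

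For any $\varepsilon\in L^2$, it has a unique solution $v\in H^1$.

We will also meet Eq. (8) when $v\in H^1$ but $\varepsilon$ is known only to be a nonnegative measure. Put $\Sigma=\frac12(gv)'+5\varepsilon$. Eq. (8) is equivalent to the system

$$(gv)'=2\Sigma-10\varepsilon,\qquad \Sigma'=gv+\frac{g'}g(\Sigma-3\varepsilon).\tag{9}$$

The second equation shows that $\Sigma$ has bounded variation, and then the first shows that $\varepsilon\in L^2$.

The homogeneous system for $(gv,\Sigma)$ has no nonzero periodic solution, by uniqueness in (8). Variation of constants therefore gives

$$v(x)=\int_{x-\pi}^x\Gamma(x,y)\varepsilon(y)\,dy,\qquad \|v\|_\infty+\|\Sigma\|_\infty\le C\|\varepsilon\|_{L^1},$$

with $\Gamma$ smooth on $\mathbb R^2$ and $\Gamma(x+\pi,y+\pi)=\Gamma(x,y)$. Since $\varepsilon\ge0$, the first equation in (9) now yields the one-sided bounds

$$v'\le C\|\varepsilon\|_{L^1},\qquad \mathcal Rv\le C\|\varepsilon\|_{L^1}.\tag{10}$$

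We understand the first equation in (6) through its characteristics, $\partial_\tau H=v(H)$. Thus a solution is a family of densities whose quantile maps satisfy

$$\partial_\tau H(s)=\kappa\int_{s-1}^s\Gamma\big(H(s),H(\sigma)\big)\,g(H(\sigma))^2H_s(\sigma)^5\,d\sigma.\tag{11}$$

**Proposition 2.** *For every positive continuous density $\rho_0$, Eq. (6) has a unique global solution. It is continuous and bounded above and away from zero, uniformly in $\tau$, and*

$$\|\rho_\tau-\rho_*\|^2+E(\rho_\tau)-E_*\le Ce^{-\tau/C}.$$

*If $\rho_0\ne\rho_*$, then $E(\rho_\tau)$ is strictly decreasing on $[0,\infty)$.*

*Proof.* Differentiating in $s$ shows that the right-hand side of (11) is Lipschitz on bounded sets of maps $H$, both in the $C^1$ norm and in the $W^{1,\infty}$ norm. So there is a local $C^1$ solution, and it is unique even among solutions with bounded $H_s$.

We have $\partial_\tau H_s=v'(H)H_s$ with $|v'|\le C\|H_s\|_\infty^4$, so $H_s$ stays positive. Moreover,

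$$\frac{dE}{d\tau}=\int(\mathcal Rv)\,d\varepsilon[H]=-\|v\|_g^2.\tag{12}$$

Thus (10) gives $H_s\le Ce^{C\tau}$, and the solution is global. Its behavior at large $\tau$ is established in Appendix A.3. ∎

### 2.5 Derivation of the slow equation

**Proposition 3.** *Consider solutions of (3) with $c_j>0$ and distinct knots. Suppose that at $t=0$ the empirical distribution of the knots converges to a positive continuous density $\rho_0$, and $N^4L(0)\to E(\rho_0)$. Then*

$$\sup_{t\ge0}\Big(W_1\big(p_t^N,p[\rho_{t/N^4}]\big)+\big|N^4L(t)-E(\rho_{t/N^4})\big|\Big)\to0.$$

*Proof.* We use the time $\tau=t/N^4$ and pass to subsequences freely. In Steps 1–4, $\tau$ ranges over a fixed bounded interval.

*Step 1: weak limits.* Put $v^N=-N^4u'$, $\alpha^N=-2N^4u$ and $\mathcal E^N=N^4L$. By (3),

$$\partial_\tau\nu+(v^N\nu)'=\alpha^N\nu,\qquad \mathcal E^N(\tau)+\int_0^\tau\!\!\int\Big((v^N)^2+\frac{(\alpha^N)^2}2\Big)d\nu=\mathcal E^N(0).\tag{13}$$

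By Lemma 1(a), $\nu\to g$ weakly, uniformly in $\tau$. By Cauchy–Schwarz, the space-time measures $v^N\nu$ and $\alpha^N\nu$ have weak limits $vg$ and $\alpha g$ with $v,\alpha\in L^2$, and the quadratic term in (13) is lower semicontinuous. The first equation gives $(gv)'=g\alpha$, so $v(\tau,\cdot)\in H^1$ for almost every $\tau$.

The monotone functions $\mathcal E^N$ converge pointwise to some $\mathcal E$. The measures $\varepsilon^Ndx\,d\tau$ converge weakly to $\varepsilon_\tau\,d\tau$, where $\varepsilon_\tau$ has mass $\mathcal E(\tau)$ for almost every $\tau$. The second equation in (13) gives

$$\mathcal E(\tau)\le E(\rho_0)-\int_0^\tau\|v\|_g^2.\tag{14}$$

*Step 2: the equation for the velocity.* For smooth $w$, put $\beta=(gw)'/g$ and $\psi=\beta u+wu'$. Then $g\psi=(gwu)'$ has zero integral, so Eq. (2) gives $\int\psi\,d\nu=\int e(\psi''+\psi)$. Also by (2),

$$\psi''+\psi=(\beta+2w')e+we'+(2\beta'+w'')u'+(\beta''-2w')u.$$

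Integrating $wee'$ by parts, we obtain

$$\int(\beta u+wu')\,d\nu=\frac12\int(\mathcal Rw)\,e^2+O\big(\|e\|\,\|u\|_{H^1}\big).$$

This identity uses no information about the spacing of the knots.

Multiply it by $-N^4$. By Lemma 1(b), the remainder becomes $O(N^2\sqrt D+N^{-4/5})$. This tends to zero in $L^2(d\tau)$, because $\int D\,d\tau\le CN^{-8}$. In the limit, $v$ and $\varepsilon_\tau$ satisfy Eq. (8) for almost every $\tau$.

By section 2.4, $\varepsilon_\tau\in L^2$, $v$ is bounded, and (10) holds. We may therefore take $w=v$ in (8). Then (14) becomes

$$\mathcal E(\tau)\le E(\rho_0)+\int_0^\tau\!\!\int(\mathcal Rv)\,d\varepsilon.\tag{15}$$

*Step 3: motion of the knots.* Extend $\nu$ periodically to $\mathbb R$. Given $x_0$, let $\chi$ be a translate of a fixed smooth function, with $\chi=0$ to the left of $x_0-2$ and $\chi=1$ to the right of $x_0-1$. Put $\Phi_j=\sum_{i\le j}m_i\chi(h_i)$. The knots keep their order, so while $|h_j-x_0|\le1$,

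$$\partial_\tau\Phi_j=\int_{(-\infty,h_j]}(\alpha^N\chi+v^N\chi')\,d\nu,\qquad \Phi_j=\int_{-\infty}^{h_j}\chi g+O(N^{-4/5}).\tag{16}$$

The second relation follows from Lemma 1(a).

Take $x_0=h_j(\tau)$ and use (13). For $\tau'$ near $\tau$ and large $N$, we get

$$|h_j(\tau')-h_j(\tau)|\le C\big(|\tau'-\tau|^{1/2}+N^{-4/5}\big).$$

With the $L^5$ bound on $H^N_s$, this shows that $H^N(s,\tau)$ converges uniformly to some $H(s,\tau)$. Here $H(\cdot,0)$ is a quantile map of $\rho_0$.

Now integrate (16) in time, with $j=\lfloor sN\rfloor$, and let $N\to\infty$. The moving endpoint is harmless, since by (13) a strip of width $\gamma$ around it contributes $O(\sqrt\gamma)+o(1)$. The limiting integrand is $g\alpha\chi+gv\chi'=(\chi gv)'$. Hence

$$\int_{H(s,\tau)}^{H(s,\tau')}g=\int_\tau^{\tau'}(gv)(H),$$

that is, $\partial_\tau H=v(H)$ for every $s$. Since $v'\le C$, it follows that $0\le H_s\le Ce^{C\tau}$.

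*Step 4: there is no excess loss.* We have $\partial_\tau H_s=v'(H)H_s$. The right-hand side is integrable in $(s,\tau)$, because $\int_0^1|v'(H)|H_s\,ds=\|v'\|_{L^1}$. As $H_s$ is bounded, the chain rule applies and gives

$$E[H(\cdot,\tau)]=E(\rho_0)+\int_0^\tau\!\!\int(\mathcal Rv)\,d\varepsilon[H].\tag{17}$$

By Proposition 1(a), $\Delta(\tau):=\mathcal E(\tau)-E[H(\cdot,\tau)]\ge0$. By the same proposition and Fatou's lemma, $\varepsilon_\tau-\varepsilon[H(\cdot,\tau)]$ is a nonnegative measure of mass $\Delta(\tau)$ for almost every $\tau$. Subtracting (17) from (15) and using the upper bound on $\mathcal Rv$ in (10), we get

$$\Delta(\tau)\le C\int_0^\tau\Delta.$$

Thus $\Delta\equiv0$ and $\varepsilon=\varepsilon[H]$. So $H$ solves (11) with bounded $H_s$. By uniqueness, $H(\cdot,\tau)$ is a quantile map of $\rho_\tau$, and $\mathcal E(\tau)=E(\rho_\tau)$. The convergence $\mathcal E^N\to\mathcal E$ is uniform, as the functions are monotone and the limit is continuous.

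*Step 5: all times.* It suffices to consider sequences $\tau_N\to\tau\in[0,\infty]$. For finite $\tau$, apply Step 4 and Proposition 1(b).

For $\tau=\infty$, monotonicity of the loss and Proposition 2 give

$$\limsup\mathcal E^N(\tau_N)\le\inf_\sigma E(\rho_\sigma)=E_*.$$

Renumber the knots so that $H^N(0,\tau_N)$ is bounded. By Proposition 1(a) and (7), $\mathcal E^N(\tau_N)\to E_*$, and every limit point of $H^N(\cdot,\tau_N)$ is a quantile map of $\rho_*$. Proposition 1(b) gives $p^N\to p[\rho_*]$, which is also the limit of $p[\rho_{\tau_N}]$. ∎

### 2.6 Relaxation of irregular knots

Random knots are far from satisfying the hypothesis of Proposition 3. To follow their relaxation, we compare the mass that the network assigns to the cell $J_j$ with the mass required by the ground truth:

$$\mu_j=\frac{m_j+m_{j+1}}2,\qquad G_j=\int_{J_j}g.$$

Define the spacing entropy $S$ and a measure $B$ of the irregularity of the output weights by

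$$S=\sum_{j=1}^N\Big(\mu_j\log\frac{\mu_j}{G_j}-\mu_j+G_j\Big)\ge0,\qquad B=\max_j|\log c_j|+\sum_{j=1}^N\Big|\log\frac{c_{j+1}}{c_j}\Big|.$$

They satisfy

$$|\dot B|\le4U,\qquad \dot S\le-\frac I4+C\big(L+\max_jm_j^2\big)+CU(1+S),\tag{18}$$

with $C$ as in Lemma 1. The first inequality follows from (3), and the second is derived in Appendix A.4.

Thus the entropy dissipates one more derivative of the error than the loss contains. Together with Lemma 1(c), this forces the loss to decay. Gentile and Welper (2022) and Chizat et al. (2026) also obtain decay by interpolating with a stronger norm. The entropy lets us do so for atomic measures, down to the scale of a single cell.

**Proposition 4.** *For every $K$ there are $L_0>0$ and $C$, depending only on $K$ and $\|\log g\|_{C^2}$, with the following property. Suppose that $B,S\le K$ and $L\le L_0$ at $t=0$. Let $N$ be large and $T=N^{13/5}$. Then:*

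*(a) $L(t)\le Ct^{-5/3}$ for $0<t\le N^2$;*

*(b) for $0<t\le T$, we have $B(t)\le K+4$ and $\int_t^T(U+\sqrt D)\le C(t^{-1/3}+N^{-1/15})$;*

*(c) at some time $t_*\in[N^2,T]$,*

$$N^4L=\frac\kappa N\sum_j\frac{c_j^5}{g_j^3}+o(1).$$

The proof is in Appendices A.5 and A.6.

### 2.7 Proof of Theorem 1

*The mean-field limit.* Along the solution of (4), assumption (5) gives $\int_t^{2t}\sqrt D\le\sqrt{tL_{\rm mf}(t)}=O(t^{-1/4})$ and $L_{\rm mf}^{7/10}=O(t^{-21/20})$. By Lemma 1(b),

$$\int_0^\infty(L_{\rm mf}+\sqrt D+U)\,dt<\infty.\tag{19}$$

Let $(c(s,t),h(s,t))$ be the characteristic that starts at the $s$-quantile of $\rho_{\rm in}$. By (19), $c(\cdot,t)$ converges uniformly to a positive continuous function $c_\infty$, and $h(\cdot,t)$ converges in $L^1(0,1)$ to some $H$. Lemma 1(a) gives $\int_{H(s)}^{H(s')}g=\int_s^{s'}c_\infty$. So $H$ is $C^1$ and $g(H)H_s=c_\infty$. This means that $p_t\to p[\rho_{\rm mf}]$, with $\rho_{\rm mf}(H)=1/H_s$.

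*The initial entropy.* Clearly $B(0)\le C$. The numbers $y_j=\int_{J_j}\rho_{\rm in}$ are uniform spacings. Up to relabeling, they are distributed as $\xi_j/\sum_i\xi_i$, with independent standard exponential $\xi_j$. By the law of large numbers, in probability,

$$\frac1N\sum_j\log_+\frac1{Ny_j}\to\mathbb E\log_+\frac1{\xi_1}<\infty.$$

Hence $S(0)\le C$ with probability tending to one. By the subsequence criterion for convergence in probability, we may now treat the initial data as deterministic, with $p_0^N\to p_0$ and $B(0),S(0)\le C$.

*Relaxation.* On a fixed interval $[0,t_0]$, the quantities $L$ and $U$ converge to their mean-field values, and $\max m_j\to0$. By (18), (19) and Gronwall's inequality, there is $K$ independent of $t_0$ such that $B(t_0),S(t_0)\le K$ for all sufficiently large $N$. Choose $t_0$ with $L_{\rm mf}(t_0)<L_0(K)$, and apply Proposition 4 from time $t_0$.

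For $t_0<t_1\le t\le t_0+T$, part (b) gives

$$W_1(p_t^N,p_{t_1}^N)\le C\int_{t_1}^t\sqrt D\le C\big((t_1-t_0)^{-1/3}+N^{-1/15}\big).$$

Letting $N\to\infty$ and then $t_1\to\infty$, we obtain $\sup_{t\le t_0+T}W_1(p_t^N,p_t)\to0$.

At time $t_0+t_*$ we therefore have $p^N\to p[\rho_{\rm mf}]$, with bounded $c_j$. Part (c) gives

$$N^4L\to\kappa\int\frac{c^5}{g(h)^3}\,dp[\rho_{\rm mf}]=E(\rho_{\rm mf}).$$

*The slow motion.* Proposition 3 now applies from time $t_0+t_*=O(N^{13/5})$. By Proposition 2, the map $\tau\mapsto(p[\rho_\tau],E(\rho_\tau))$ is uniformly continuous on $[0,\infty)$, so this time shift is negligible. This proves the assertion for $t\ge N^3$. On $[t_0+t_*,N^3]$, both $p_t^N$ and $p_t$ converge uniformly to $p[\rho_{\rm mf}]$, which completes the assertion for $t\le N^3$. ∎

## 3 Application to free-knot linear splines

### 3.1 Initialization near a global minimizer

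**Proposition 5.** *Condition (5) holds whenever $L_{\rm mf}(0)$ is below a positive threshold that depends only on upper bounds for $\|\log g\|_{C^2}$, $\|\log c_{\rm in}\|_{C^1}$ and $\|\log\rho_{\rm in}\|_\infty$.*

*Proof.* Place the knots at the $j/N$-quantiles of $\rho_{\rm in}$. Then $B(0)$ and $S(0)$ are bounded in terms of the stated norms. Applying Proposition 4(a) and letting $N\to\infty$ gives $L_{\rm mf}(t)\le Ct^{-5/3}$. ∎

Local convergence results of this type are due to Chizat et al. (2026). We include this version because it follows directly from our finite-width estimate.

Theorem 1 is therefore unconditional in the following cases.

1. The ground truth and $\rho_{\rm in}$ are arbitrary, and $c_{\rm in}$ is close to $g/\rho_{\rm in}$ in $C^1$. If the two are equal, Eq. (4) predicts no motion at all, and $\rho_{\rm mf}=\rho_{\rm in}$.
2. The knots are uniform, $c_{\rm in}\equiv\pi M$, and $f=f_0+M$, where $f_0$ is any smooth function and the constant $M$ is large enough. This follows by rescaling $(f,c,t)$ to $(f/M,c/M,Mt)$.

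### 3.2 The selected minimizer and the lifetime of the mean-field description

Let $L_N^{\min}$ be the infimum of the loss (1) over all weights, with no condition on signs or balance.

**Proposition 6.** *Assume (5), and let $t_N\ge0$ be any sequence of times. All limits below are in probability.*

*(a) We have*

$$L_N^{\min}=\frac{1+o(1)}{1440N^4}\Big(\int_{\mathbb T}(f''+f)^{2/5}\Big)^5.$$

*If $t_N/N^4\to\infty$, then $L(t_N)/L_N^{\min}\to1$ and $p^N_{t_N}\to p[\rho_*]$.*

*(b) Suppose that $\rho_{\rm mf}\ne\rho_*$. Then $W_1(p^N_{t_N},p_{t_N})\to0$ if and only if $t_N/N^4\to0$. Also, $L(t_N)/L_N^{\min}\to1$ if and only if $t_N/N^4\to\infty$.*

*Proof.* Proposition 1(a) and (7) give $\liminf N^4L_N^{\min}\ge E_*$. Theorem 1 and Proposition 2 give the rest of (a) and both "if" statements in (b).

For the converses, recall that $E(\rho_\tau)$ is strictly decreasing. Suppose that $t_N/N^4\to\tau\in(0,\infty]$ along a subsequence, and write $\rho_\infty=\rho_*$. Then $p^N_{t_N}\to p[\rho_\tau]$, while $p_{t_N}\to p[\rho_{\rm mf}]\ne p[\rho_\tau]$. If instead $t_N\le\tau N^4$ along a subsequence, with $0<\tau<\infty$, then $N^4L(t_N)\ge N^4L(\tau N^4)\to E(\rho_\tau)>E_*$. ∎

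So the limits $N\to\infty$ and $t\to\infty$ do not commute, even for a network sampled from a global minimizer other than $p[\rho_*]$. The finite network ends with knot density proportional to $g^{2/5}$ and output weights $c=Ag(h)^{3/5}$.

For example, take $f\equiv1$, the counterpart of the quadratic ground truth of Yarotsky (2018). The velocity solves $v-\frac12v''=\frac1{288}(\rho^{-4})'$, the knot density becomes uniform, and $E_*=\pi^5/1440$. In the linearization of (6) at $\rho_*$, the mode $e^{2inx}$ decays at the rate $\frac{\pi^4n^2}{18(1+2n^2)}$. These rates lie between $\pi^4/54$ and $\pi^4/36$ for all $n\neq0$, so all macroscopic scales relax at comparable speed.

### 3.3 Scope of the results

We have not proved (5) for initializations with large loss. The proof also relies on one-dimensional inputs, on $g>0$, and on balanced initial weights whose size is a function of the knot. It concerns continuous time and the population loss, and it gives no rate of convergence in $N$.

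## References

- D. Barrow, P. Smith (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* 36.
- Y. Brenier, C. De Lellis, L. Székelyhidi (2011). Weak-strong uniqueness for measure-valued solutions. *Comm. Math. Phys.* 305.
- E. Caglioti, F. Golse, M. Iacobelli (2015). A gradient flow approach to quantization of measures. *Math. Models Methods Appl. Sci.* 25.
- L. Chizat, F. Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
- R. Dobrushin (1979). Vlasov equations. *Funct. Anal. Appl.* 13.
- R. Gentile, G. Welper (2022). Approximation results for gradient descent trained shallow neural networks in 1d. arXiv:2209.08399.
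- M. Glasgow, J. Bruna (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
- Z. Li, T. Wang, S. Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- P.-L. Lions (1998). *Mathematical Topics in Fluid Mechanics, Vol. 2.* Oxford University Press.
- C. McSwiggen, S. Serfaty (2026). Hydrodynamics for hypersingular interactions by Γ-convergence of gradient flows. arXiv:2610.34136.
- S. Mei, A. Montanari, P.-M. Nguyen (2018). A mean field view of the landscape of two-layer neural networks. *PNAS* 115.
- G. Rotskoff, E. Vanden-Eijnden (2018). Neural networks as interacting particle systems. arXiv:1805.00915.
- E. Sandier, S. Serfaty (2004). Gamma-convergence of gradient flows with applications to Ginzburg–Landau. *Comm. Pure Appl. Math.* 57.
- J. Sirignano, K. Spiliopoulos (2020). Mean field analysis of neural networks: a law of large numbers. *SIAM J. Appl. Math.* 80.
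- D. Yarotsky (2018). Collective evolution of weights in wide neural networks. arXiv:1810.03974.

## A Supplementary material

### A.1 Estimates for nonnegative measures (Lemma 1)

The mass $\nu(\mathbb T)=\int\widehat f$ is bounded. Hence so is $\|e\|_\infty$, and Eq. (2) gives $e''\ge-C$.

If $e'(x)=y>0$, then $e'\ge y/2$ on $[x,x+y/(2C)]$. This interval is shorter than $\pi$, because $e$ is periodic. Integrating $e^2$ over it gives $y^5\le CL$. Negative values of $e'$ are treated with an interval to the left of $x$. Thus $\|e'\|_\infty\le CL^{1/5}$, and the same bound holds for $\|e\|_\infty\le C(\|e\|+\|e'\|_\infty)$. Integrating (2) over $J$ completes (a).

For Lipschitz $\varphi$, Eq. (2) gives

$$\int g\varphi=\int\varphi\,d\nu+\int(\varphi'e'-\varphi e).$$

Since $\|u\|_{H^2}\le C\|e\|$, the choice $\varphi=|u|+|u'|$ yields the first bound in (b). For $\varphi=u^2+u'^2$ we have $\varphi'=2u'e$, so

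$$\|u\|_{H^1}^2\le C\big(D+\omega\|e\|\,\|u\|_{H^1}\big).$$

This yields the second bound. Finally,

$$2L=\int(eu-e'u')\le\sqrt I\,\|u\|_{H^1}\le C\sqrt{DI}+C\sqrt L\sqrt{L^{2/5}I},$$

which implies (c). ∎

### A.2 Convergence of the output weights (Proposition 1(b))

By Lemma 1(a), $e''=-g_j+o(1)$ on $J_j$, uniformly in $j$. Let $\sigma_j$ be the value of $e'$ at the midpoint of $J_j$. Up to an error $o(\ell_j^2)$, the function $e$ is a quadratic polynomial on $J_j$ with second derivative $-g_j$ and midpoint slope $\sigma_j$. By the Legendre expansion, the squared $L^2(J_j)$ norm of this polynomial is at least $\sigma_j^2\ell_j^3/12+g_j^2\ell_j^5/720$. Since $\sum\ell_j^5=O(N^{-4})$,

$$N^4L\ge\kappa\int_0^1g(H)^2(H_s^N)^5ds+\frac1{24N}\sum_j(N\sigma_j)^2(N\ell_j)^3-o(1).$$

The left-hand side tends to $E[H]$, and $H^N_s\to H_s$ weakly in $L^5$. Hence the second term tends to zero, and $H^N_s\to H_s$ strongly by uniform convexity. So, apart from $o(N)$ indices, $N\ell_j=1/\rho(h_j)+o(1)$ and $N\sigma_j=o(1)$.

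The jump of $e'$ at $h_j$ is

$$m_j=\sigma_j-\sigma_{j-1}+(g_j+o(1))\frac{\ell_{j-1}+\ell_j}2.$$

Therefore $c_j=g_j/\rho(h_j)+o(1)$ apart from $o(N)$ indices, and $p^N\to p[\rho]$ weakly. The first moments $\frac1N\sum|c_j|=\nu(\mathbb T)$ tend to $\int g$, so the convergence holds in $W_1$. ∎

### A.3 Exponential relaxation (Proposition 2)

Eliminating $\varepsilon$ from (9) gives

$$(g^{-2/5}\Sigma)'=g^{-2/5}\Big(gv+\frac3{10}\frac{g'}g(gv)'\Big).$$

Since $\int\Sigma=5E$, it follows that $g^{-2/5}\Sigma=5E/A+O(\|v\|_g)$ uniformly in $x$.

Define $\lambda$ by $E=\kappa A\lambda^4$, so that $A\le\lambda(\tau)\le\lambda(0)$. With $Z=g^{2/5}/\rho$ we have $\varepsilon=\kappa g^{2/5}Z^4$, and (9) becomes

$$(gv)'=10\kappa g^{2/5}(\lambda^4-Z^4)+O(\|v\|_g).\tag{20}$$

Along a characteristic,

$$\partial_\tau\log Z=\tfrac15\mathcal Rv=10\kappa g^{-3/5}(\lambda^4-Z^4)+O(\|v\|_g).$$

When $Z\le A/2$, this is at least $1/C-C\|v\|_g\ge-C'\|v\|_g^2$. When $Z\ge2\lambda(0)$, it is likewise at most $C'\|v\|_g^2$. By (12), $\int_0^\infty\|v\|_g^2<\infty$. Hence $\log Z$, and with it $\log\rho$, is uniformly bounded.

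Consequently, both $E-E_*=\kappa\int_0^1\big(Z^5-A^5-5A^4(Z-A)\big)ds$ and $\|\rho-\rho_*\|^2$ are comparable to $\int_0^1(Z-A)^2ds$. Since $A$ is the mean of $Z$, Eq. (20) gives

$$\int_0^1(Z-A)^2ds\le\int_0^1(Z-\lambda)^2ds\le C\|Z^4-\lambda^4\|^2\le C\|v\|_g^2.$$

Thus $\frac d{d\tau}(E-E_*)\le-(E-E_*)/C$, which proves the exponential bound.

Quantile maps of $\rho_*$ are equilibria of (11). By backward uniqueness, no other solution reaches them in finite time. So $E$ is strictly decreasing when $\rho_0\ne\rho_*$. ∎

### A.4 Time derivative of the spacing entropy (Eq. (18))

On $J_j$, put

$$\vartheta(x)=\frac1{G_j}\int_{h_j}^xg,\qquad \zeta=\mu_j\Big(\vartheta-\frac12\Big)+\frac{m_{j+1}-m_j}4,\qquad \widetilde\nu=\frac{\mu_j}{G_j}g.$$

The function $\zeta$ rises from $-m_j/2$ to $m_{j+1}/2$ on $J_j$, so $\zeta'=\widetilde\nu-\nu$ on $\mathbb T$. Hence $z:=e'+\zeta$ is continuous and

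$$z'+e=\widetilde\nu-g.\tag{21}$$

Let $q=(gu')'/g$. By (3), $\dot G_j=-\int_{J_j}gq$, and therefore

$$\dot S=\sum_j\dot\mu_j\log\frac{\mu_j}{G_j}+\int q(\widetilde\nu-g).$$

We have $|\dot\mu_j|\le2U\mu_j$ and $\sum\mu_j|\log(\mu_j/G_j)|\le S+\sum(\mu_j+G_j)$. So the first term is at most $CU(1+S)$.

By (21), the second term equals $\int qe-\int q'z$. The function $q-e=u'g'/g-u$ has $H^1$ norm at most $C\|e\|$, and $e'=z-\zeta$. We obtain

$$\dot S\le-\frac34\|z\|^2+\int\zeta z+CL+CU(1+S).\tag{22}$$

The first two terms are together at most $-\frac14\|e'\|^2+\frac32\|\zeta\|^2$. This proves (18).

The bound $\|\zeta\|^2=O(N^{-2})$ is too crude to detect irregularity at the scale of one cell. To refine it, put

$$d_j=\mu_j-G_j,\qquad Q=\|z\|^2+\frac1N\sum_jd_j^2.$$

**Lemma 2.** *If $B\le K$ and $L$ is sufficiently small depending on $K$, then, with $C$ depending on $K$,*

$$\dot S\le-Q/C+C\big(L+L^{1/5}N^{-2}\big)+CU(1+S).$$

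*Proof.* All $\mu_j$ are comparable to $1/N$, and $\sum|m_{j+1}-m_j|\le C/N$. Lemma 1(a) shows that $\ell_j$, $m_j$ and $|z|$ are at most $C\omega$. We estimate $\int\zeta z$ in (22).

The piecewise constant part of $\zeta$ contributes at most

$$\frac14\|z\|^2+C\sum_j\ell_j(m_{j+1}-m_j)^2\le\frac14\|z\|^2+C\omega N^{-2}.$$

By (21), $z=z(h_j)+d_j\vartheta+O(\omega\ell_j)$ on $J_j$. Since $dx=G_j\,d\vartheta/g$, the other part contributes

$$\sum_j\mu_jG_j\int_0^1\Big(\vartheta-\frac12\Big)\frac zg\,d\vartheta=\sum_j\frac{\mu_jG_jd_j}{12g_j}+O\Big(\omega\sum_j\mu_jG_j^2\Big).$$

Substitute $G_j=\mu_j-d_j$. The error is at most $C\omega(N^{-2}+N^{-1}\sum d_j^2)$, and the main term is

$$-\sum_j\frac{\mu_jd_j^2}{12g_j}+\sum_j\frac{\mu_j^2d_j}{12g_j}.$$

In the last sum, write $d_j=z(h_{j+1})-z(h_j)+O(\omega\ell_j)$ and sum by parts. The cyclic sequence $\mu_j^2/g_j$ has size and total variation $O(N^{-2})$, so this sum is $O(\omega N^{-2})$.

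Altogether,

$$\int\zeta z\le\frac14\|z\|^2-\Big(\frac1C-C\omega\Big)\frac1N\sum_jd_j^2+C\omega N^{-2}.$$

Insert this into (22) and use $\omega\le CL^{1/5}$. ∎

### A.5 Decay of the loss (Proposition 4(a),(b))

Let $T_1\le T$ be the largest time with $\int_0^{T_1}U\le1$. We work on $[0,T_1]$, where $B\le K+4$ by (18). The constants below do not depend on $L_0$.

For small $L_0$, Lemma 1(c) bounds the term $CL$ in (18) by $I/8+C'D$. Hence

$$\dot S+I/8\le CD+CN^{-2}+CU(1+S).$$

Since $\int D\le L_0$, Gronwall's inequality gives

$$S(t)+\int_0^tI\le C(1+tN^{-2}).\tag{23}$$

Divide Lemma 1(c) by $L$ and integrate over $[0,t]$, with $t\le N^2$. Using Cauchy–Schwarz, (23) and $\int_0^tD/L^2\le1/L(t)$, we find

$$t\le CL(t)^{-1/2}+CL(t)^{-3/5}.$$

This gives $L(t)\le Ct^{-5/3}$.

Next, Lemma 1(b) and Cauchy–Schwarz give

$$\int_t^{t'}(U+\sqrt D)\le C\sqrt{(t'-t)L(t)}\,\Big(1+\int_t^{t'}I\Big)^{1/2}.$$

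We apply this on three kinds of intervals, each intersected with $[0,T_1]$.

- On $[0,L_0^{-3/5}]$, the bound is $CL_0^{1/5}$.
- On a subinterval of $[t,2t]\cap[0,N^2]$, it is $Ct^{-1/3}$.
- On $[N^2,T]$, it is $C(TN^{-10/3})^{1/2}(TN^{-2})^{1/2}=CN^{-1/15}$.

Summing over dyadic intervals gives $\int_0^{T_1}U\le C(L_0^{1/5}+N^{-1/15})$. This is less than 1 for small $L_0$ and large $N$. Hence $T_1=T$, and the estimates above prove (a) and (b). ∎

### A.6 The loss after relaxation (Proposition 4(c))

On $[N^2,T]$ we have $L\le CN^{-10/3}$, so

$$\int_{N^2}^T(L+L^{1/5}N^{-2})\le CTN^{-8/3}\le C.$$

Also $S(N^2)\le C$ by (23). Lemma 2 and Gronwall's inequality give $\int_{N^2}^TQ\le C$.

Put $\Lambda=L+N^{-4}$. Since $\dot\Lambda=-D$, we have $\int_{N^2}^TD/\Lambda\le C\log N$. So there is $t_*\in[N^2,T]$ at which

$$Q\le CN^{-13/5},\qquad D\le C\Lambda N^{-13/5}\log N.$$

At this time,

$$\sum_jd_j^2\le CN^{-8/5},\qquad \ell:=\max_j\ell_j\le CN^{-4/5},\qquad I\le2\|z\|^2+2\|\zeta\|^2+2L\le CN^{-2}.$$

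We show that $e$ is close to an explicit chain of parabolas.

*The cell averages are negligible.* Let $\bar e_j$ be the average of $e$ on $J_j$. By (2), $\ell_j\bar e_j=u'(h_{j+1})-u'(h_j)+\int_{J_j}u$. Also $\sum(\bar e_j-\bar e_{j-1})^2\le C\ell I$ and $\sum u'(h_j)^2\le CND$. Summation by parts gives

$$\sum_j\ell_j\bar e_j^2\le C\sqrt{ND\ell I}+\|e\|\,\|u\|.$$

Here $ND\ell I\le C\Lambda N^{-22/5}\log N=o(\Lambda^2)$, and $\|u\|^2=o(\Lambda)$ by Lemma 1(b). So the sum is $o(\Lambda)$.

*The shape within a cell.* On $J_j$, put $\theta=(x-h_j)/\ell_j$ and

$$\eta=\mu_j\ell_j\Big(\frac1{24}-\frac12\big(\theta-\tfrac12\big)^2\Big).$$

This function has zero mean on $J_j$, and $\int_{J_j}\eta^2=\mu_j^2\ell_j^3/720$. Moreover,

$$e'-\eta'=z+\mu_j(\theta-\vartheta)-\tfrac14(m_{j+1}-m_j),\qquad |\theta-\vartheta|\le C\ell.$$

Poincaré's inequality on each cell gives

$$\sum_j\int_{J_j}(e-\bar e_j-\eta)^2\le C\ell^2(Q+\ell N^{-2})\le CN^{-21/5}.$$

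Together with the bound on the averages, this shows that $\|e-\eta\|^2=o(L+N^{-4})$.

*The leading term.* We have $Ng_j\ell_j=(N\mu_j-Nd_j)(1+o(1))$ uniformly in $j$, while

$$\frac1N\sum_j|Nd_j|^3\le N^2\Big(\sum_jd_j^2\Big)^{3/2}\le CN^{-2/5},\qquad \sum_j|N\mu_j-c_j|\le C.$$

Since the $c_j$ are bounded,

$$\frac{N^4}2\|\eta\|^2=\frac\kappa N\sum_j(N\mu_j)^2(N\ell_j)^3=\frac\kappa N\sum_j\frac{c_j^5}{g_j^3}+o(1).$$

This quantity is bounded. The estimate $\|e-\eta\|^2=o(L+N^{-4})$ therefore implies that $N^4L$ is bounded too, and that it has the same asymptotic value. ∎
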